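\documentclass[a4paper,12pt]{amsart}
\usepackage[a4paper,hscale=0.75,vscale=0.78,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pt}{\mathcal P_2(\mathbb R^d)}
\newcommand{\HH}{\mathrm H}
\newcommand{\KK}{\mathrm K}
\newcommand{\MM}{\mathrm M}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tg}{\tau_{\mathrm g}}
\newcommand{\bg}{\beta_{\mathrm g}}

\begin{document}

\title[Saddle escape by a change of variables]{Wasserstein Saddle-Free Newton:\\ Saddle Escape by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

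\begin{abstract}
Lascu and Suzuki proved that the perturbed Wasserstein Saddle-Free Newton (WSFN) method finds an $(\varepsilon,\delta)$-second-order critical point with high probability in $\tilde O(F_{\min}(\varepsilon^{-2}+\delta^{-3}))$ transport steps, where $F_{\min}$ is the initial objective gap. We give a short proof of this theorem for the same algorithm, hypotheses and parameters, with the same explicit bound. It rests on one observation: perturbing a self-adjoint operator $A$ by $E$ changes $(A^2+\beta I)^{-1/2}$ by a factor of at most $1+\|E\|/\sqrt\beta$ in the operator order. Such a bound survives a linear change of variables with no loss. In the variables that normalize the preconditioner at a saddle, WSFN is nearly gradient descent on a function whose Hessian has norm about one, and the usual escape argument applies. The resolvent integrals, the five-term expansion of the preconditioned gradient and the cubic descent estimate of the original proof are not needed.
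\end{abstract}

\maketitle

\section{Introduction}
Let $\Pt$ be the space of probability measures on $\mathbb R^d$ with finite second moment, with the Wasserstein distance $W_2$. This paper concerns the problem
\[
\min_{\mu\in\Pt}F(\mu),
\]
where $F$ is smooth and bounded below but need not be convex.

\subsection{Saddle escape on Wasserstein space}
Random perturbations allow Euclidean gradient descent to leave saddle points quickly. The standard proof, due to Jin et al.\ \cite{jin17,jin21}, has two parts. A trajectory that makes little progress stays near the saddle, and two trajectories that start apart along the most unstable direction cannot both stay there. Yamamoto, Kim and Suzuki \cite{YKS} brought perturbed descent to $\Pt$, using Gaussian vector fields whose covariance is built from the Hessian.

Saddle-free Newton methods \cite{dauphin,PMR} speed up escape by dividing the gradient by the absolute value of the Hessian. Lascu and Suzuki \cite{LS} introduced WSFN, a regularized Wasserstein version with preconditioner $(\HH_\mu^2+\beta I)^{-1/2}$. Their main theorem \cite[Theorem~4.6, stated in full as Theorem~M.8]{LS} lowers the cost of saddles of curvature below $-\delta$ from $\tilde O(\delta^{-4})$ to $\tilde O(\delta^{-3})$ steps. That is the theorem proved here.

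Two later works treat different algorithms. A revision \cite{LS2} of that paper changes the preconditioner, adds a third kind of step, weakens the assumptions and improves the dependence on $\varepsilon$. Its escape analysis uses the same operator estimates and a similar expansion \cite[Lemmas~G.10 and~G.11]{LS2}, and we do not reprove its theorem. Simpson and Becker \cite{SB} use a preconditioner of the same form in $\mathbb R^d$, but step along a supplied direction of negative curvature, so they need no analysis of a random perturbation.

\subsection{From operator norms to operator order}
Comparing two WSFN trajectories means comparing two preconditioners. In \cite{LS} this is done in norm. Two operator Lipschitz estimates are derived from complex resolvents and an integral representation (Lemma~L.16). They are then inserted into a five-term expansion of the preconditioned gradient (Lemma~L.17). A separate cubic Taylor argument gives descent (Lemma~M.3). None of this is needed for gradient descent, which suggests a question.
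\begin{center}
\textit{Are there coordinates in which WSFN near a saddle\\ can be analyzed as plain gradient descent?}
\end{center}
There are, and they are given by the square root of the preconditioner at the saddle.

Working in a local norm and comparing nearby metrics in the operator order is the method of self-concordance \cite{NN}. For saddle escape, the closest earlier work is that of Zhang, Fattahi and Zhang \cite[Section~7.1]{ZFZ}, who view a varying preconditioner as a local metric and extend the argument of \cite{jin21} to it. They assume a well-conditioned Lipschitz metric in finite dimension. Here the condition number can be of order $\delta^{-1}$, and no power of it may be lost.

\subsection{Technical challenges}
Let $P,P'$ be the preconditioners and $G,G'$ the gradients at two points near a saddle. One would like to use only the product rule
\[
P'G'-PG=P'(G'-G)+(P'-P)G.
\]
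With $\beta\asymp\delta^2$, the norm Lipschitz constant of the preconditioner is of order $\delta^{-2}$, while the gradient after the perturbation is only known to be $\tilde O(\delta^{3/2})$. The resulting bound for the last term is about $\delta^{-1/2}$ times the distance between the points, which is useless.

That estimate ignores the fact that $P'-P$ is small in the directions where $P$ is small. Lemma~\ref{lem:order} records this as $-tP\preceq P'-P\preceq tP$. In the new coordinates this inequality says that the preconditioner is close to the identity and has Lipschitz constant about one, and the product rule is then enough.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A normal form at a saddle.} An order comparison that follows from the triangle inequality (Lemma~\ref{lem:order}) and one change of variables (Lemma~\ref{lem:normal}) replace Lemmas~L.16, L.17 and~M.3 of \cite{LS}. The scale $\delta^3$ of the decrease per episode is simply the unit of the rescaled objective.
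\item \textbf{The full theorem.} We prove the bound of \cite{LS} under a short list of inequalities (Theorem~\ref{thm:main}) and check that the original parameters satisfy them (Proposition~\ref{prop:parameters}). No result of \cite{LS} is used.
\end{itemize}
The other steps follow earlier work and are proved again for completeness. They are the localization and coupling scheme of \cite{jin17,jin21}, its use with Gaussian fields in \cite{YKS,LS}, and the pull-back and counting arguments of \cite{LS}.

\section{Wasserstein gradient and Hessian}
\label{sec:geometry}
Write $L^2_\mu=L^2(\mu;\mathbb R^d)$. An unadorned $\|\cdot\|$ is a Hilbert norm or an operator norm, and $\preceq$ is the order on self-adjoint operators. For a coupling $\gamma$ of $\mu$ and $\nu$, let $d_\gamma^2=\int|y-x|^2\,\mathrm d\gamma(x,y)$. The notation $\tilde O$ hides logarithmic factors.

The functional $F$ is Wasserstein differentiable at $\mu$, with gradient $\nabla_\mu F(\mu)=\nabla_\mu F(\mu,\cdot)\in L^2_\mu$, if
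\begin{equation}\label{eq:first}
F(\nu)=F(\mu)+\int\langle\nabla_\mu F(\mu,x),y-x\rangle\,\mathrm d\gamma(x,y)+o(d_\gamma)
\end{equation}
for optimal couplings $\gamma$. We take the gradient in the tangent space, that is, the closure in $L^2_\mu$ of the gradients of test functions. Then \eqref{eq:first} holds for all couplings \cite[Proposition~2.12]{LBD}.

\begin{definition}[Wasserstein regularity]
The functional $F$ is Wasserstein regular if it is Wasserstein differentiable everywhere and $(\mu,x)\mapsto\nabla_\mu F(\mu,x)$ is differentiable, with derivative $\nabla\nabla_\mu F(\mu,x)$ in $x$ and Wasserstein derivative $\nabla^2_\mu F(\mu,x,\cdot)$ in $\mu$. The first must be a symmetric, $\mu$-essentially bounded matrix field. The second must lie in $L^2_{\mu\otimes\mu}$ and satisfy $\nabla_\mu^2F(\mu,x,y)=\nabla_\mu^2F(\mu,y,x)^\top$ almost everywhere.
\end{definition}

We assume throughout that $F$ is Wasserstein regular. Differentiability in the two variables is understood as it is used in \cite{LS} (see the proofs of Proposition~2.3 and Lemma~L.7 there): the chain rule applies along transport curves. Joint differentiability is enough for this. The Hessian is the bounded self-adjoint operator $\HH_\mu=\MM_\mu+\KK_\mu$ on $L^2_\mu$, where
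\[
\MM_\mu v(x)=\nabla\nabla_\mu F(\mu,x)v(x),\qquad
\KK_\mu v(x)=\int\nabla^2_\mu F(\mu,x,y)v(y)\,\mathrm d\mu(y).
\]
The operator $\KK_\mu$ is Hilbert--Schmidt, so it has an orthonormal eigenbasis $(q_j)$ with eigenvalues $(\lambda_j)$. The Gaussian measure $\mathcal N(0,\KK_\mu^2)$ is the law of
\begin{equation}\label{eq:gauss}
\xi=\sum_j\lambda_jZ_jq_j,\qquad Z_j\text{ independent standard normal variables.}
\end{equation}

\section{Wasserstein Saddle-Free Newton}
\label{sec:algorithm}
For a bounded self-adjoint $A$ and $\beta>0$, put $P_\beta(A)=(A^2+\beta I)^{-1/2}$. A WSFN step with parameters $(\tau,\beta)$ is
\begin{equation}\label{eq:step}
\mu\longmapsto\bigl(\Id-\tau P_\beta(\HH_\mu)\nabla_\mu F(\mu)\bigr)_\#\mu .
\end{equation}
The algorithm of \cite{LS} has positive parameters $\varepsilon,\tg,\bg,\tau,\beta,\eta,F_0$ and $n\in\mathbb N$. It starts at $\mu=\mu^0$ and repeats the following.

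\medskip\noindent\textbf{Large gradients.} If $\|\nabla_\mu F(\mu)\|>\varepsilon$, it takes one step with parameters $(\tg,\bg)$.

\medskip\noindent\textbf{Perturbation episodes.} Otherwise it draws a fresh $\xi\sim\mathcal N(0,\KK_\mu^2)$, sets $\nu^0=(\Id+\eta\xi)_\#\mu$, and generates $\nu^1,\nu^2,\dots$ by steps with parameters $(\tau,\beta)$.

\medskip\noindent\textbf{Success and failure.} The episode \emph{succeeds} at the first $k\in\{0,\dots,n\}$ with $F(\nu^k)\le F(\mu)-F_0$, and then $\nu^k$ replaces $\mu$. If there is no such $k$, the episode \emph{fails}, and the algorithm stops and returns $\widehat\mu=\mu$.

\medskip
We denote by $N_{\mathrm{SOSP}}$ the total number of steps \eqref{eq:step}.

\section{Theoretical guarantees}

\subsection{Second-order criticality and assumptions}
Let $\mathcal L_0=\{\mu:F(\mu)\le F(\mu^0)\}$, and suppose that $F_{\min}=F(\mu^0)-\inf F$ is positive. The definition and the three assumptions below are those of \cite{LS}.

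\begin{definition}[Approximate critical points and saddles]
Suppose that $\|\nabla_\mu F(\mu)\|\le\varepsilon$. Then $\mu$ is an $(\varepsilon,\delta)$-second-order critical point if $\KK_\mu\succeq-\delta I$, and an $(\varepsilon,\delta)$-saddle otherwise.
\end{definition}

\begin{assumption}[Bounded Hessian]\label{ass:bound}
For all $\mu$, $\|\MM_\mu\|\le C_\MM$ and $\|\KK_\mu\|_{\mathrm{HS}}\le C_\KK$.
\end{assumption}

\begin{assumption}[Lipschitz Hessian]\label{ass:lip}
For all $\mu,\nu$ and every coupling $\gamma$ of them,
\begin{align*}
\|\nabla\nabla_\mu F(\nu,y)-\nabla\nabla_\mu F(\mu,x)\|_{L^\infty_\gamma}&\le L_\MM d_\gamma,\\
\|\nabla^2_\mu F(\nu,y,y')-\nabla^2_\mu F(\mu,x,x')\|_{L^2_{\gamma\otimes\gamma}}&\le L_\KK d_\gamma .
\end{align*}
\end{assumption}

\begin{assumption}[Control of the multiplication part]\label{ass:mult}
If $\mu\in\mathcal L_0$ and $\|\nabla_\mu F(\mu)\|\le\varepsilon_0$, then $\|\MM_\mu\|\le R_F\|\nabla_\mu F(\mu)\|$.
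\end{assumption}

All these constants are positive. We write $C=C_\MM+C_\KK$ and $L=L_\MM+L_\KK$.

\subsection{Approximate stationarity and global minimizers}
Put
\[
T=\tau n,\qquad \varrho=1+\frac{\tau\delta}{\sqrt{\delta^2+\beta}} .
\]
We call the episode parameters \emph{admissible at level} $p\in(0,1)$ if, for some $\kappa>0$,
\begin{gather}
\tau\le\tfrac12,\qquad T\ge6,\qquad\beta\le C^2,\qquad\kappa^2\ge8C_\KK^2\log(4/p),\label{eq:C1}\\
F_0\le\frac{\beta^{3/2}}{625L^2T^3},\qquad
\frac{2R_F\varepsilon}{\sqrt\beta}+\frac{L\varepsilon}{\beta}\le\frac1{4T},\label{eq:C2}\\
\varepsilon\eta\kappa+\frac C2\eta^2\kappa^2\le F_0,\qquad
\varrho^n\ge\frac{100\sqrt{TF_0}}{\eta\beta^{1/4}\delta p}.\label{eq:C3}
\end{gather}
Condition \eqref{eq:C2} keeps a failed episode in the region where the dynamics are almost linear. Condition \eqref{eq:C3} says that the perturbation costs at most $F_0$ and that the episode is long enough to amplify it.

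\begin{theorem}[Second-order stationarity; Lascu and Suzuki]\label{thm:main}
Let Assumptions~\ref{ass:bound}--\ref{ass:mult} hold. Let $0<\varepsilon\le\varepsilon_0$, $\delta>0$, $\zeta\in(0,1)$ and $\tg\le\sqrt{\bg}/C$. Then the algorithm terminates, and
\begin{equation}\label{eq:bound}
N_{\mathrm{SOSP}}\le\frac{2(C^2+\bg)}{\tg\sqrt{\bg}}\,\frac{F_{\min}}{\varepsilon^2}+n\Bigl(\frac{F_{\min}}{F_0}+1\Bigr).
\end{equation}
If the episode parameters are admissible at a level $p$ such that
\begin{equation}\label{eq:level}
\tfrac34\,p\,\bigl(\lfloor F_{\min}/F_0\rfloor+1\bigr)\le\zeta,
\end{equation}
then $\widehat\mu$ is an $(\varepsilon,\delta)$-second-order critical point with probability at least $1-\zeta$.
\end{theorem}

\noindent\textbf{Proof overview.} An episode from a saddle $\mu$ takes place in the single Hilbert space $L^2_\mu$. After rescaling, a step has two properties on a small ball: it decreases the objective by a multiple of its squared length, and it differs from a fixed linear map by a map with Lipschitz constant $2/(3n)$. The first property keeps failed trajectories in the ball. The second makes them separate geometrically along the lowest eigenvector of $\KK_\mu$. So the failing perturbations form a set that is thin in this direction and has small Gaussian measure. The complete proof is in Appendices~\ref{app:aux} and~\ref{app:proofs}.

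\medskip
If $\delta\ge C_\KK$, there are no saddles and $\widehat\mu$ is always second-order critical, so suppose that $\delta<C_\KK$. The parameters prescribed in \cite[Theorem~M.8]{LS}, where $n$ and $p$ are called $n_{\mathrm{out}}$ and $\zeta_{\mathrm{ep}}$, satisfy \eqref{eq:level} and the following, with fixed $b>0$, $\tau\in(0,\frac12]$ and $0<c_F\le(3/32)^2$:
\begin{equation}\label{eq:LS}
\begin{gathered}
\beta=b\delta^2\le(C\tau/2)^2,\qquad
\kappa\ge C_\KK\Bigl(1+2\sqrt{\log(4/p)}+2\log(4/p)\Bigr),\\
n=1+\Bigl\lceil\frac{2\log\Lambda}{\log\varrho}\Bigr\rceil,\qquad
\Lambda=\frac{64\,\kappa\sqrt{2C\tau}}{\sqrt{2\pi e\log\varrho}\;\beta^{1/4}\delta p},\\
F_0=\frac{c_F\log^2(3/2)\,\beta^{3/2}}{L^2T^3},\qquad
\eta=\frac{2F_0}{\kappa\bigl(\varepsilon+\sqrt{\varepsilon^2+2CF_0}\bigr)},\\
\varepsilon\le\tfrac34\sqrt{2CF_0},\qquad
\varepsilon\Bigl(\frac{R_F}{\sqrt\beta}+\frac{2L}{\pi\beta}\Bigr)\le\frac{\log(3/2)}{4T}.
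\end{gathered}
\end{equation}
For small $\delta$, the last line is the requirement $L\varepsilon\lesssim\delta^2$ up to logarithms. We omit some further restrictions on $\beta$, $c_F$ and $\varepsilon$ that are imposed in \cite{LS} but are not needed here.

\begin{proposition}[The original parameters]\label{prop:parameters}
Let $\delta<C_\KK$. Parameters satisfying \eqref{eq:LS} are admissible at level $p$. For small $\delta$, one can choose $p$ and $\kappa$ so that \eqref{eq:level} holds and $n=\tilde O(1)$. For every such choice, with the problem constants and $\tg,\bg$ fixed,
\[
N_{\mathrm{SOSP}}=\tilde O\bigl(F_{\min}(\varepsilon^{-2}+\delta^{-3})\bigr).
\]
\end{proposition}

The returned measure always lies in $\mathcal L_0$, so \cite[Corollary~4.8]{LS} follows at once.

\begin{corollary}[Benign landscapes]
In the setting of Theorem~\ref{thm:main}, suppose that every $(\varepsilon,\delta)$-second-order critical point in $\mathcal L_0$ is within $W_2$-distance $\alpha$ of the set of global minimizers. Then so is $\widehat\mu$, with probability at least $1-\zeta$.
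\end{corollary}

\section{Conclusion}
In the norm defined by its preconditioner at a saddle, WSFN with $\beta\asymp\delta^2$ is close to gradient descent on a problem whose gradient Lipschitz constant and negative curvature are both of order one. This explains why an episode needs only logarithmically many steps. The unit of the rescaled objective is $\beta^{3/2}/L^2$, which explains the factor $\delta^{-3}$.

\appendix

\section{Auxiliary results}
\label{app:aux}

\subsection{Calculus on a reference space}
We first move the problem to a Hilbert space by Lions' lifting \cite[Chapter~5]{CD}. Fix $\mu$. For $z\in L^2_\mu$, put $\mu_z=(\Id+z)_\#\mu$ and $f(z)=F(\mu_z)$.

\begin{lemma}[Lifted iteration]\label{lem:lift}
Under Assumptions~\ref{ass:bound} and~\ref{ass:lip}, $f$ is $C^2$, its Hessian is $L$-Lipschitz and bounded by $C$, and $\nabla f(0)=\nabla_\mu F(\mu)$, $\nabla^2f(0)=\HH_\mu$. The step \eqref{eq:step} sends $\mu_z$ to $\mu_{z^+}$, where
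\begin{equation}\label{eq:lifted}
z^+=z-\tau P_\beta(\nabla^2f(z))\nabla f(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $X=\Id+z$, and let $J:L^2_{\mu_z}\to L^2_\mu$ be the isometry $w\mapsto w\circ X$. Applying \eqref{eq:first} to the coupling $(X,X+v)_\#\mu$ gives $\nabla f(z)=J\nabla_\mu F(\mu_z)$. Define
\[
H(z)v(x)=\nabla\nabla_\mu F(\mu_z,X(x))v(x)+\int\nabla_\mu^2F(\mu_z,X(x),X(y))v(y)\,\mathrm d\mu(y).
\]
The norm of a multiplication operator is an essential supremum, and the norm of an integral operator is at most the $L^2$ norm of its kernel. So Assumption~\ref{ass:bound} gives $\|H(z)\|\le C$, and Assumption~\ref{ass:lip} with $\gamma=(\Id+z,\Id+z')_\#\mu$ gives $\|H(z)-H(z')\|\le L\|z-z'\|$. By the chain rule,
\[
\nabla f(z+v)-\nabla f(z)=\int_0^1H(z+\theta v)v\,\mathrm d\theta,
\]
so $\nabla^2f=H$.

Since $X_\#\mu=\mu_z$, we have $H(z)J=J\HH_{\mu_z}$. This identity passes to polynomials in the two operators and then, by uniform approximation, to $P_\beta$. Therefore $\Id+z^+=(\Id-\tau P_\beta(\HH_{\mu_z})\nabla_\mu F(\mu_z))\circ X$, which proves the last claim.
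\end{proof}

\subsection{Order comparison of preconditioners}

\begin{lemma}[Relative stability]\label{lem:order}
Let $A,A'$ be bounded self-adjoint operators on a Hilbert space, and let $t=\|A'-A\|/\sqrt\beta$. Then
\[
-tP_\beta(A)\preceq P_\beta(A')-P_\beta(A)\preceq tP_\beta(A).
\]
\end{lemma}

\begin{proof}
Write $P=P_\beta(A)$ and $P'=P_\beta(A')$. The number $\|P^{-1}v\|$ is the length of the pair $(Av,\sqrt\beta\,v)$. By the triangle inequality,
\[
\|P'^{-1}v\|\le\|P^{-1}v\|+t\sqrt\beta\,\|v\|\le(1+t)\|P^{-1}v\|,
\]
so $\|P'^{-1}P\|\le1+t$. The positive operator $P'^{-1/2}PP'^{-1/2}$ is similar to $P'^{-1}P$, so its spectrum lies in $[0,1+t]$. This means that $P\preceq(1+t)P'$, whence $P'\succeq(1-t)P$. Exchanging $A$ and $A'$ gives $P'\preceq(1+t)P$.
\end{proof}

The similarity argument is the classical proof that the square root is operator monotone; compare \cite{pedersen}.

\section{Proofs of main results}
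\label{app:proofs}
In Sections~\ref{app:normal} and~\ref{app:escape}, Assumptions~\ref{ass:bound}--\ref{ass:mult} hold, $\varepsilon\le\varepsilon_0$, and the parameters are admissible at level $p$. We fix an $(\varepsilon,\delta)$-saddle $\mu\in\mathcal L_0$, write $K=\KK_\mu$, and let $f$ be the lift at $\mu$.

\subsection{The change of variables}
\label{app:normal}
Set
\[
W=P_\beta(K)^{1/2},\qquad S=WKW=K(K^2+\beta I)^{-1/2},\qquad\ell=L\beta^{-3/4},
\]
so that $\|W\|\le\beta^{-1/4}$ and $\|S\|\le1$. Substitute $z=Wu/\ell$ and define
\[
h(u)=\ell^2\bigl(f(z)-f(0)\bigr),\qquad B(u)=W^{-1}P_\beta(\nabla^2f(z))W^{-1}.
\]
Then $\nabla h(u)=\ell W\nabla f(z)$ and $\nabla^2h(u)=W\nabla^2f(z)W$, and \eqref{eq:lifted} becomes
\[
u^+=\Phi(u):=u-\tau B(u)\nabla h(u).
\]
In these units the required decrease is $\Delta=\ell^2F_0$. We work in the ball of radius $r=3\sqrt{T\Delta}$.

\begin{lemma}[WSFN is nearly gradient descent]\label{lem:normal}
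If $\|u\|,\|u'\|\le r$, then
\begin{align}
\|\Phi(u')-\Phi(u)-(I-\tau S)(u'-u)\|&\le\frac2{3n}\|u'-u\|,\label{eq:linear}\\
\|\Phi(u)-u\|^2&\le2\tau\bigl(h(u)-h(\Phi(u))\bigr).\label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
Put $m=R_F\varepsilon/\sqrt\beta$ and $g=L\varepsilon/\beta$, so that $\|\nabla h(0)\|\le g$. By Lemma~\ref{lem:lift}, Assumption~\ref{ass:mult} and the choice of $\ell$, for all $u,u'$,
\[
\|\nabla^2f(z')-\nabla^2f(z)\|\le\sqrt\beta\,\|u'-u\|,\qquad
\|\nabla^2f(z)-K\|\le\sqrt\beta\,(m+\|u\|).
\]
The second bound gives $\|\nabla^2h(u)-S\|\le m+\|u\|$. Now apply Lemma~\ref{lem:order} to each of the two pairs of operators and multiply on both sides by $W^{-1}$, which preserves the order. Since $W^{-1}P_\beta(K)W^{-1}=I$, we obtain
\[
\|B(u')-B(u)\|\le\|B(u)\|\,\|u'-u\|,\qquad\|B(u)-I\|\le m+\|u\|.
\]
Condition \eqref{eq:C2} reads $r\le3/(25T)$ and $2m+g\le1/(4T)$. Let $a=25/24$. As $T\ge6$,
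\begin{equation}\label{eq:small}
1+m+r\le a,\qquad a^2(2m+g+3r)\le\frac{0.61\,a^2}{T}\le\frac2{3T}.
\end{equation}
On the ball we therefore have $\|B\|\le a$, $\|\nabla^2h\|\le a$ and $\|\nabla h\|\le a(g+r)$.

Let $w=u'-u$, and let $\bar H$ be the average of $\nabla^2h$ over the segment $[u,u']$. Then
\begin{multline*}
B(u')\nabla h(u')-B(u)\nabla h(u)-Sw\\
=(B(u')-I)\bar Hw+(\bar H-S)w+(B(u')-B(u))\nabla h(u).
\end{multline*}
The three terms have norms at most $a(m+r)\|w\|$, $(m+r)\|w\|$ and $a^2(g+r)\|w\|$. Multiplying by $\tau$ and using \eqref{eq:small} gives \eqref{eq:linear}.

The step $s=-\tau B(u)\nabla h(u)$ has length at most $\tau a^2(g+r)\le1/18$, so $\|\nabla^2h\|\le a+1/18\le3/2$ on $[u,u+s]$. Also $0\preceq B(u)\preceq aI$ gives $\|s\|^2\le-a\tau\langle\nabla h(u),s\rangle$. By Taylor's formula and $\tau\le\frac12$,
\[
h(u)-h(u+s)\ge\Bigl(\frac1{a\tau}-\frac34\Bigr)\|s\|^2\ge\frac{\|s\|^2}{2\tau}.\qedhere
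\]
\end{proof}

\subsection{Escape from a saddle}
\label{app:escape}

\begin{proposition}[Failure probability]\label{prop:escape}
The episode started at $\mu$ fails with probability at most $3p/4$.
\end{proposition}

\begin{proof}
In the new variables the episode is $u_0=\ell\eta W^{-1}\xi$, $u_{k+1}=\Phi(u_k)$. It fails exactly when $h(u_k)>-\Delta$ for all $0\le k\le n$. Call $\xi$ \emph{bad} if $\|\xi\|\le\kappa$ and the episode fails. The bad set is Borel because $h$ and $\Phi$ are continuous.

\emph{Step 1: bad trajectories stay in the ball.} Let $\xi$ be bad. Taylor's formula for $f$ and the first inequality in \eqref{eq:C3} give $h(u_0)\le\Delta$. Since $\|W^{-1}\|^2\le\sqrt{C^2+\beta}\le\sqrt2\,C$, the same inequality gives $\|u_0\|^2\le2\sqrt2\,\Delta\le T\Delta$. Suppose that $u_0,\dots,u_{k-1}$ lie in the ball, where $k\le n$. By Cauchy--Schwarz and \eqref{eq:descent},
\[
\|u_k-u_0\|^2\le k\sum_{j<k}\|u_{j+1}-u_j\|^2\le2T\bigl(h(u_0)-h(u_k)\bigr)\le4T\Delta .
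\]
So $\|u_k\|\le3\sqrt{T\Delta}=r$, and by induction this holds for all $k\le n$.

\emph{Step 2: the bad set is thin.} Since $K$ is compact and $\mu$ is a saddle, $K$ has a least eigenvalue $\lambda<-\delta$, with a unit eigenvector $q$. The function $x\mapsto1-\tau x/\sqrt{x^2+\beta}$ is positive and decreasing. Hence $q$ is an eigenvector of $I-\tau S$ with eigenvalue $\sigma=\|I-\tau S\|\ge\varrho$.

Suppose that $\xi$ and $\xi+cq$ are both bad, and let $w_k$ be the difference of their trajectories. Then $w_0=\ell\eta(\lambda^2+\beta)^{1/4}cq$, and $\|w_n\|\le2r$ by Step~1. Put $D_k=\|\sigma^{-k}w_k-w_0\|$. The operator $\sigma^{-1}(I-\tau S)$ has norm one and fixes $w_0$, so \eqref{eq:linear} gives
\[
D_{k+1}\le D_k+\frac2{3n}\bigl(D_k+\|w_0\|\bigr),\qquad D_0=0 .
\]
Thus $D_n\le(e^{2/3}-1)\|w_0\|\le\frac{19}{20}\|w_0\|$, and so $\sigma^{-n}\|w_n\|\ge\|w_0\|/20$. It follows that
\[
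\ell\eta\beta^{1/4}|c|\le\|w_0\|\le40\,r\varrho^{-n}=120\,\ell\sqrt{TF_0}\,\varrho^{-n}.
\]
By the second inequality in \eqref{eq:C3}, $|c|\le\frac65\delta p$.

\emph{Step 3: Gaussian estimates.} Take $q_1=q$ in \eqref{eq:gauss} and condition on $(Z_j)_{j\ge2}$. By Step~2, $\xi$ can be bad only if $\lambda Z_1$ lies in a certain interval of length $\frac65\delta p$. The density of $\lambda Z_1$ is at most $1/(\sqrt{2\pi}\,\delta)$, so $\mathbb P(\xi\text{ is bad})\le p/2$.

Finally, $\|\xi\|^2=\sum_j\lambda_j^2Z_j^2$ with $\sum_j\lambda_j^2\le C_\KK^2$. Convexity of the exponential gives $\mathbb E\,e^{\|\xi\|^2/(4C_\KK^2)}\le\mathbb E\,e^{Z_1^2/4}=\sqrt2$. By Markov's inequality and \eqref{eq:C1}, $\mathbb P(\|\xi\|>\kappa)\le\sqrt2\,(p/4)^2\le p/4$. Adding the two probabilities completes the proof.
\end{proof}

\subsection{Proof of the convergence theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
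Consider a large gradient step from a measure $\mu$. Write $G=\nabla_\mu F(\mu)$ and $s=-\tg P_{\bg}(\HH_\mu)G$. The spectrum of $P_{\bg}(\HH_\mu)$ lies between $(C^2+\bg)^{-1/2}$ and $\bg^{-1/2}$, and $C\le\sqrt{\bg}/\tg$. By Lemma~\ref{lem:lift}, the step decreases $F$ by at least
\[
-\langle G,s\rangle-\frac C2\|s\|^2\ge\frac{\sqrt{\bg}}{2\tg}\|s\|^2\ge\frac{\tg\sqrt{\bg}}{2(C^2+\bg)}\,\varepsilon^2 .
\]
A successful episode decreases $F$ by at least $F_0$, and the total decrease is at most $F_{\min}$. So the number of large gradient steps is at most the first term in \eqref{eq:bound}, and there are at most $\lfloor F_{\min}/F_0\rfloor+1$ episodes, each of at most $n$ steps. This proves termination and \eqref{eq:bound}. It also shows that every episode starts in $\mathcal L_0$.

The output $\widehat\mu$ has gradient norm at most $\varepsilon$. It is therefore second-order critical unless some episode starts at a saddle and fails. Conditionally on the past, the $j$-th episode does so with probability at most $3p/4$, by Proposition~\ref{prop:escape}. A union bound and \eqref{eq:level} finish the proof.
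\end{proof}

\subsection{Verification of the parameter choices}

\begin{proof}[Proof of Proposition~\ref{prop:parameters}]
We have $64/\sqrt{2\pi e}>15$, $\sqrt{2C\tau}\ge2\beta^{1/4}$, $\kappa\ge C_\KK>\delta$ and $\log\varrho\le\tau<1$. Hence $x:=\varrho^{n/2}\ge\Lambda\ge30$, and $T\ge n\log\varrho=2\log x>6$. The bound on $\kappa$ in \eqref{eq:C1} follows from $(1+2s)^2\ge8s$ with $s=\log(4/p)$, and the bounds on $\tau$ and $\beta$ are immediate.

Condition \eqref{eq:C2} holds because $(3/32)^2\log^2(3/2)<1/625$ and $\frac12\log(3/2)<\frac14$.

The choice of $\eta$ makes the first part of \eqref{eq:C3} an equality. Since $\varepsilon\le\frac34\sqrt{2CF_0}$, it also gives $\sqrt{F_0}/\eta\le\kappa\sqrt{2C}$. Therefore
\[
\frac{100\sqrt{TF_0}}{\eta\beta^{1/4}\delta p}\le7\Lambda\sqrt{n\log\varrho}\le7x\sqrt{2\log x}\le x^2=\varrho^n,
\]
where the last inequality uses $x\ge30$. This proves admissibility.

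For the rate, let $y=\zeta\delta^3/(1+F_{\min})$, take $p=y^2$, and take the least $\kappa$ allowed by \eqref{eq:LS}. As $\varrho=1+\tau/\sqrt{1+b}$ does not depend on $\delta$, we get $n=O(\log(1/y))$. Since $F_0=\Theta(\delta^3/n^3)$, the left side of \eqref{eq:level} is $O(\zeta y\log^3(1/y))$, which is at most $\zeta$ for small $\delta$.

Finally, for any parameters satisfying \eqref{eq:LS} we have $F_0\le F_{\min}$ when $\delta$ is small. Then \eqref{eq:bound} is $O(F_{\min}(\varepsilon^{-2}+n^4\delta^{-3}))$, which is the stated rate whenever $n=\tilde O(1)$.
\end{proof}

\end{document}
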